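# Whom To Probe: Uniform Selection Is Exactly Optimal for One-Probe Cooperation Among Equally Loaded Fog Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fog-to-fog (f2f) cooperation, a busy node offers a task to another node before sending it to the cloud. We study how that node should be chosen. Our setting is $N$ single-server nodes with Poisson arrivals, exponential execution times of common mean, and one probe per task drawn from a fixed selection matrix. For equal loads, we prove that uniform selection among all nodes minimizes the average blocking probability, for every $N$ and every load, and we find all optimal matrices. The proof is an entropy inequality for the exact Markov chain. With two successive probes the statement is false. For unequal loads in a fixed positive range, we prove that fair schemes from which no coalition can gain more than $\varepsilon$ sort the nodes by load: the squared load difference, weighted by exchanged traffic, is $O(\varepsilon+N^{-1/2})$ per node.

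**Fog computing; cooperation; coalitions; power of two choices; loss systems**

## I. Introduction

Fog providers can keep tasks away from the cloud by lending idle servers to each other. In the model of Mtibaa [1], each node has one server. A busy node probes one other node, and the task is *blocked*, that is, sent to the cloud, if the probe fails. Cooperation is *fair* if every node imports tasks at the rate at which it exports them. That work selects the probed node uniformly and tunes the acceptance probabilities. It leaves open whether a non-uniform selection or a smaller coalition would do better.

**Whom To Probe?** Let $W_{ij}$ be the probability that a task finding node $i$ busy is offered to node $j$, and that $j$ is willing to run it if idle. The matrix $W$ encodes the topology, the coalitions and the acceptance probabilities together. Writing $b_i$ for the blocking probability of node $i$, we consider

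$$
\begin{aligned}
\textbf{Problem }\mathcal S:\quad \underset{W}{\text{Minimize:}}\quad &\frac1N\sum_i b_i(W)\\
\text{Subject to:}\quad & W_{ij}\ge0,\quad W_{ii}=0,\quad \sum_jW_{ij}\le1 .
\end{aligned}
$$

The underlying chain has $2^N$ states and is not reversible in general. Treating the nodes as independent does not help. With equal loads, that approximation gives the same answer for every doubly stochastic $W$, including disjoint pairs, a ring and a full mesh. The comparison between them depends entirely on correlations.

**Who Stays Together?** Providers with different loads care about their own blocking probability, and a group will leave if it can serve all its members better alone. We therefore also ask what a fair scheme must look like if no group wants to leave.

We prove the following results in this single-server, exponential model.

1. With equal loads, uniform selection solves $\mathcal S$ for every $N\ge2$ and every load. The optimal matrices are exactly those with $W_{ij}+W_{ji}=2/(N-1)$. They are all fair, and every smaller coalition does strictly worse on average (Theorem 1 and Corollary 1).
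2. This optimality fails when two successive probes are allowed, already for six equally loaded nodes (Property 4).
3. With unequal loads in a fixed positive range, nearly stable fair schemes in large networks exchange almost all their traffic between nodes of almost equal load (Theorem 2). For evenly spaced loads such schemes exist, and uniform selection cannot produce one (Corollary 2).

Section II reviews earlier work. Section III contains the model and the proofs, and Section IV discusses what remains open.

## II. Related Work

Fair f2f cooperation is studied for $N\to\infty$ in [2]. In [1] it is solved in closed form for two nodes and numerically for more, under uniform selection. Nandigam et al. [3] characterize Pareto-efficient partial pooling between two loss systems, where there is no partner to choose.

In load balancing, uniform sampling of two servers is widely expected to beat sampling along the edges of a graph. Turner [4] and Gast [5] support this by simulation and approximation. Many-server limits, surveyed in [6], show that sufficiently well connected graphs match the complete graph asymptotically. The closest exact work we know is by Cardinaels, Borst and van Leeuwaarden [7]. They conjecture that uniform sampling is stochastically optimal in redundancy systems. Using a product form, they prove a comparison for a four-server ring and partial results in light traffic. Theorem 1 concerns mean blocking in a loss system, and does not settle their conjecture. It does hold at every size and load, and it needs no product form. We know of no earlier comparison of this kind for loss systems.

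In teletraffic terms, uniform selection with equal loads is Erlang's ideal grading with availability two [8]. It is classical that this grading can be beaten in light traffic if some servers are reserved for overflow. Theorem 1 shows that it cannot be beaten by another grading of availability two in which all servers receive the same first-choice traffic.

Georgiadis, Iosifidis and Tassiulas [9] study coalitional stability in service exchange networks, and sorting by type is a familiar outcome in matching theory [10]. In our model a partner's value is its availability, which itself depends on the exchange.

We use three known tools. The first is testing a generator against a log-density, as in the relative entropy method [11]. The second is entropy contraction between levels of subsets; Property 1 is a special case of a result of Cryan, Guo and Mousa [12]. The third is Harris's correlation inequality [13]. The main new step is Property 2.

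## III. Node Selection in Fog-to-Fog Cooperation

### A. Motivation

A node makes its partners busy, so they tend to be unavailable just when it needs them again. Spreading probes should dilute this effect. To prove it, we compare a scheme with the uniform one at the same *number* of busy nodes. We show that, on a suitably weighted average, the busy nodes probe each other at least as much as a uniformly random set of that size would. We then show that the true cost of a failed probe is one of the admissible weights.

### B. Cooperative Model with Arbitrary Selection

Node $i$ receives a Poisson stream of rate $\lambda_i>0$, and execution times are exponential with mean one. A *scheme* is a matrix $W$ feasible for $\mathcal S$. The model of [1] is the case $W_{ij}=p_j/(N-1)$. The *uniform scheme* $U$ has $U_{ij}=1/(N-1)$ for $i\neq j$.

The state is the set $S$ of busy nodes. The transitions are

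$$
S\to S-j\ \text{ at rate }1\quad(j\in S),\qquad 
S\to S+j\ \text{ at rate }\lambda_j+\sum_{i\in S}\lambda_iW_{ij}\quad(j\notin S).
$$

The chain is irreducible, with stationary law $\pi>0$. We construct it from independent arrival clocks, selections and rate-one service clocks. Copies driven by the same randomness preserve inclusion of busy sets. This remains true if the larger copy uses an entrywise larger matrix, by letting it make additional offers.

Put

$$
x_i=\Pr(i\in S),\qquad m_{ij}=\Pr(i\in S,\ j\notin S),\qquad a_{ij}=\lambda_iW_{ij}m_{ij}.
$$

Thus $a_{ij}$ is the rate at which $j$ runs tasks of $i$. Let $R_i^{out}=\sum_ja_{ij}$ and $R_i^{in}=\sum_ja_{ji}$, and let $T_i=\lambda_i(1-b_i)$ be the throughput of the clients of $i$. Rate balance at each server, and the fact that Poisson arrivals see time averages, give

$$
x_i=\lambda_i(1-x_i)+R_i^{in},\qquad T_i=\lambda_i(1-x_i)+R_i^{out}. \tag{1}
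$$

In particular, $\sum_iT_i=\mathbb E|S|$.

**Definition 1 (Fairness).** A scheme is *fair* if $R_i^{in}=R_i^{out}$ for all $i$.

By (1), a fair scheme has $T_i=x_i\ge\lambda_i/(1+\lambda_i)$, so no node does worse than it would alone.

**Definition 2 (Stability).** For $\varepsilon\ge0$, a fair scheme is *$\varepsilon$-stable* if no nonempty set of nodes has a fair scheme of its own that gives each member $i$ a throughput greater than $T_i+\varepsilon$.

### C. Closed Form Solution of $\mathcal S$ for Equal Loads

Throughout this subsection $\lambda_i=\lambda$. Define

$$
\alpha_k=1+\frac{k}{N-1},\qquad \kappa_k=\frac{k(N-k)}{N-1},\qquad u_k=\lambda(N-k)\alpha_k=\lambda(N-k+\kappa_k).
$$

Under $U$, the number of busy nodes is a birth–death chain with birth rates $u_k$ and death rates $k$. The blocking probability is Erlang's interconnection formula

$$
B_N(\lambda)=\frac{\sum_{k=0}^N \frac{k(k-1)}{N(N-1)}\,\frac{u_0\cdots u_{k-1}}{k!}}{\sum_{k=0}^N \frac{u_0\cdots u_{k-1}}{k!}} .
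$$

We call the family of $k$-subsets *level $k$*. For a law $\nu$ on a level, let $D(\nu)$ be its relative entropy with respect to the uniform law on that level. Let $\nu^-$ be the law after removing a uniformly chosen member, and $\nu^+$ the law after adding a uniformly chosen non-member.

**Property 1 (Entropy contraction, cf. [12]).** *For a law $\nu$ on level $k$,*

$$
kD(\nu^-)\le(k-1)D(\nu)\quad(k\ge1),\qquad (N-k)D(\nu^+)\le(N-k-1)D(\nu)\quad(k<N).
$$

*Proof.* List a sample of $\nu$ in random order as $X_1,\dots,X_k$. Let $d_m$ be the relative entropy of $(X_1,\dots,X_m)$ with respect to the uniform law on $m$-tuples of distinct nodes. Then $d_0=0$, $d_{k-1}=D(\nu^-)$ and $d_k=D(\nu)$.

Fix $m\le k-2$ and condition on $X_1,\dots,X_m$. The next two elements are distinct and have a common marginal $p$ on the $n=N-m$ remaining nodes. Apply Gibbs' inequality against the law $p_ip_j/(1-\sum_l p_l^2)$ on distinct pairs. With $H$ denoting Shannon entropy, this gives

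$$
H(X_{m+1},X_{m+2})\le 2H(p)+\ln\Big(1-\sum_l p_l^2\Big)\le 2H(p)+\ln\frac{n-1}{n}.
$$

Hence $\ln(n(n-1))-H(X_{m+1},X_{m+2})\ge2(\ln n-H(p))$. Averaging over the conditioning yields $d_{m+2}-d_m\ge2(d_{m+1}-d_m)$. So $d_m$ is convex in $m$, and $d_{k-1}\le\frac{k-1}{k}d_k$. The second inequality follows by taking complements. ∎

Now let $W$ have unit row sums. Write $\langle\cdot\rangle_k$ for the uniform average over level $k$. For $|S|=k$, put

$$
Q(S)=\sum_{i,j\in S}W_{ij}-\frac{k(k-1)}{N-1},\qquad c(S)=\sum_{i\in S,\ j\notin S}W_{ij}=\kappa_k-Q(S).
$$

Then $\langle Q\rangle_k=0$ and $0\le c(S)\le k$. The total upward rate from $S$ is $u_k-\lambda Q(S)$, so $\lambda Q(S)$ is the excess rate of failed probes relative to $U$.

Let $\pi_k=\Pr(|S|=k)$ and $q_k=\mathbb E[Q(S)\mid |S|=k]$. Note that $q_0=q_1=q_N=0$.

**Property 2 (Clustering inequality).** *Let $W$ have unit row sums, and let $f_1,\dots,f_{N-1}>0$ satisfy*

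$$
\frac{k}{k+1}\le\frac{f_{k+1}}{f_k}<\frac{N}{N-1}\qquad(1\le k\le N-2). \tag{2}
$$

*Then*

$$
\sum_{k=1}^{N-1}\pi_kq_kf_k\Big(\lambda+\frac1{\alpha_{k-1}}\Big)\ge0, \tag{3}
$$

*with equality only if $\pi$ is constant on each level.*

*Proof.* Set $f_0=f_1$ and $f_N=f_{N-1}$. Let $\nu_k$ be $\pi$ conditioned on level $k$. Let $g(S)=\binom Nk\pi(S)/\pi_k$ be its density, and put $D_k=D(\nu_k)=\langle g\ln g\rangle_k$. We have $D_0=D_N=0$.

The stationary drift of the function $f_{|S|}\ln g(S)$ is zero. We bound separately the contributions to this drift of the three kinds of transition out of level $k$.

*(i) Completions.* Gibbs' inequality gives $\mathbb E_{\nu_k^-}\ln g\le D(\nu_k^-)$. By Property 1, completions contribute

$$
\pi_kk\big(f_{k-1}\mathbb E_{\nu_k^-}\ln g-f_kD_k\big)\le\pi_k\big((k-1)f_{k-1}-kf_k\big)D_k. \tag{4}
$$

*(ii) Local arrivals.* Every idle node receives these at the same rate $\lambda$. The same argument with $\nu_k^+$ bounds their contribution by

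$$
\lambda\pi_k\big((N-k-1)f_{k+1}-(N-k)f_k\big)D_k. \tag{5}
$$

*(iii) Offloaded tasks.* These occur for $1\le k\le N-1$. With $W(S,j)=\sum_{i\in S}W_{ij}$, they contribute

$$
\lambda\pi_k\Big(f_{k+1}J_k+(f_{k+1}-f_k)\langle c\,g\ln g\rangle_k\Big), \tag{6}
$$

where

$$
J_k=\Big\langle\sum_{j\notin S}W(S,j)\,g(S)\ln\frac{g(S+j)}{g(S)}\Big\rangle_k .
$$

Let $\phi(z)=z\ln z-z+1\ge0$. Since $\langle\phi(g)\rangle_k=D_k$, $\langle c\rangle_k=\kappa_k$ and $\langle cg\rangle_k=\kappa_k-q_k$, we have

$$
\langle c\,g\ln g\rangle_k=\langle c\,\phi(g)\rangle_k-q_k,\qquad 0\le\langle c\,\phi(g)\rangle_k\le kD_k. \tag{7}
$$

To bound $J_k$, define $\tau>0$ by $(k+1)\pi_{k+1}=\tau u_k\pi_k$. Flow balance between levels $k$ and $k+1$ reads $(k+1)\pi_{k+1}=(u_k-\lambda q_k)\pi_k$. Therefore

$$
q_k=(1-\tau)(N-k+\kappa_k). \tag{8}
$$

Grouping terms by the set $S'=S+j$ gives

$$
\Big\langle\sum_{j\notin S}W(S,j)g(S+j)\Big\rangle_k
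=\frac{N-k}{k+1}\Big\langle g(S')\sum_{i,j\in S'}W_{ij}\Big\rangle_{k+1}
=\kappa_k+\frac{N-k}{k+1}\,q_{k+1}.
$$

Apply $\ln z\le\tau z-1-\ln\tau$ in $J_k$, and then use (8):

$$
\begin{aligned}
J_k&\le\tau\Big(\kappa_k+\frac{N-k}{k+1}q_{k+1}\Big)-(1+\ln\tau)(\kappa_k-q_k)\\
&=\tau\frac{N-k}{k+1}q_{k+1}+q_k-\kappa_k\phi(\tau)-(N-k)(\tau-1)\ln\tau\\
&\le\tau\frac{N-k}{k+1}q_{k+1}+q_k .
\end{aligned}
$$

The definition of $\tau$ gives $\lambda\pi_k\tau\frac{N-k}{k+1}=\pi_{k+1}/\alpha_k$. Together with (7), this bounds (6) by

$$
\frac{\pi_{k+1}q_{k+1}f_{k+1}}{\alpha_k}+\lambda\pi_kq_kf_k+\lambda\pi_kk\,(f_{k+1}-f_k)^+D_k. \tag{9}
$$

*(iv) Summation.* Add (4), (5) and (9) over all levels, using $q_1=q_N=0$ and $D_0=D_N=0$. The total drift is zero, so the left side of (3) is at least $\sum_{k=1}^{N-1}\pi_k\sigma_kD_k$, where

$$
\sigma_k=\big[kf_k-(k-1)f_{k-1}\big]+\lambda\big[f_k-(N-1)(f_{k+1}-f_k)^+\big].
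$$

By (2), the first bracket is nonnegative and the second is positive. This proves (3), and equality forces every $D_k$ to vanish. ∎

We next identify the weights we need. Let $M=N\lambda(1-B_N(\lambda))$ be the mean number of busy nodes under $U$. The Poisson equation of the irreducible birth–death chain has a solution $h$. Its increments $\Delta_k=h(k+1)-h(k)$, for $0\le k\le N-1$, satisfy

$$
u_k\Delta_k-k\Delta_{k-1}+k=M\qquad(0\le k\le N). \tag{10}
$$

Here and below, terms with a zero coefficient are omitted; note that $u_N=0$.

**Property 3 (Value of an admitted task).** *The sequence $\Delta_k$ is positive and strictly decreasing, and $k\Delta_k$ is nondecreasing.*

*Proof.* Put $\theta=2\lambda/(N-1)$ and $\gamma_k=1+\theta k=1+u_k-u_{k+1}$. Let $e_k=\Delta_k-\Delta_{k+1}$ for $k\le N-2$, and $z_k=e_k-e_{k+1}$ for $k\le N-3$. Taking successive differences in (10) gives, on the respective index ranges,

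$$
\begin{aligned}
\gamma_k\Delta_k+u_{k+1}(\Delta_k-\Delta_{k+1})+k(\Delta_k-\Delta_{k-1})&=1,\\
(\gamma_k+\gamma_{k+1})e_k+u_{k+2}(e_k-e_{k+1})+k(e_k-e_{k-1})&=\theta\Delta_{k+1},\\
3\gamma_{k+1}z_k+u_{k+3}(z_k-z_{k+1})+k(z_k-z_{k-1})&=3\theta e_{k+1}.
\end{aligned}
$$

Evaluate each equation at an index where its unknown sequence is smallest. The two difference terms are then nonpositive. This shows in turn that $\Delta>0$, $e>0$ and $z>0$.

The cases $k=0$ and $k=N$ of (10) give $\Delta_0=M/(N\lambda)$ and $\Delta_{N-1}=1-M/N$. Since $u_k\le2\lambda(N-k)$, rate balance gives $M\le2\lambda(N-M)$. Hence $\Delta_0\le2\Delta_{N-1}\le2\Delta_k$. As $e$ is decreasing,

$$
ke_{k-1}\le e_0+\dots+e_{k-1}=\Delta_0-\Delta_k\le\Delta_k .
$$

Therefore $k\Delta_k-(k-1)\Delta_{k-1}=\Delta_k-(k-1)e_{k-1}\ge0$. ∎

**Theorem 1 (Solution of $\mathcal S$ for equal loads).** *Let $N\ge2$ and $\lambda_i=\lambda>0$ for all $i$. Every scheme $W$, fair or not, satisfies*

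$$
\frac1N\sum_ib_i(W)\ge B_N(\lambda).
$$

*Equality holds if and only if*

$$
W_{ij}+W_{ji}=\frac2{N-1}\qquad\text{for all }i\ne j. \tag{11}
$$

*Every scheme satisfying (11) is fair and has $b_i=B_N(\lambda)$ at every node.*

*Proof.* By (1), the inequality is equivalent to $\mathbb E|S|\le M$.

Suppose first that $W$ has unit row sums. The stationary drift of $h(|S|)$ is zero, so

$$
\sum_k\pi_k\big[(u_k-\lambda q_k)\Delta_k-k\Delta_{k-1}\big]=0 .
$$

By (10), this becomes

$$
M-\mathbb E|S|=\lambda\sum_{k=1}^{N-1}\pi_kq_k\Delta_k. \tag{12}
$$

Take $f_k=\Delta_k/(\lambda+1/\alpha_{k-1})$. Since $\alpha_k$ increases, Property 3 shows that $kf_k$ is nondecreasing. It also gives, for $1\le k\le N-2$,

$$
\frac{f_{k+1}}{f_k}<\frac{\lambda+1/\alpha_{k-1}}{\lambda+1/\alpha_k}\le\frac{\alpha_k}{\alpha_{k-1}}=\frac{N-1+k}{N-2+k}\le\frac N{N-1}.
$$

Thus (2) holds, and Property 2 shows that (12) is nonnegative.

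If some row sum is below one, increase entries to obtain a scheme $W'$ with unit row sums. Couple the chains so that $S\subseteq S'$. The joint state $(\emptyset,\emptyset)$ is reachable from every state. It leads to $(\{i\},\{i,j\})$ whenever $W'_{ij}>W_{ij}$. Hence $\mathbb E|S|<\mathbb E|S'|\le M$.

Now suppose equality holds. Then $W$ has unit row sums, which settles the case $N=2$. For $N\ge3$, Property 2 gives $\pi(S)=\mu_{|S|}$ for some positive numbers $\mu_k$. The balance equation at a two-element set $S$ is

$$
\mu_2\big(2+u_2-\lambda Q(S)\big)=\lambda\mu_1\Big(2+\frac2{N-1}+Q(S)\Big)+(N-2)\mu_3 .
$$

So $Q$ is constant on level 2. Its average there is zero, which gives (11).

Conversely, (11) makes the entries of $W$ sum to $N$. All row sums are therefore one, and by (11) so are all column sums. Also $Q\equiv0$, so (12) gives equality, and $\pi$ is constant on each level by Property 2. Then $x_i$ and $m_{ij}$, for $i\ne j$, do not depend on the nodes. Since $W$ is doubly stochastic, the scheme is fair and all $b_i$ coincide. ∎

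**Corollary 1 (The optimal coalition).** *With equal loads, any coalition of $n<N$ nodes, under any scheme of its own, has average blocking probability strictly above $B_N(\lambda)$. The scheme $U$ is $0$-stable.*

*Proof.* Put $B_1=\lambda/(1+\lambda)$. By Theorem 1, it suffices to show that $B_n$ strictly decreases in $n$.

In the uniform $n$-node system, let $v_k$ be the probability that $k$ given nodes are all idle, and let $r_k=v_k/v_{k-1}$. Balancing the flows into and out of this event gives

$$
\frac1{r_k}=1+\lambda+\lambda\,\frac{n-k}{n-1}\,(1-r_{k+1})\quad(1\le k<n),\qquad \frac1{r_n}=1+\lambda .
$$

Passing from $n$ to $n+1$ nodes strictly decreases $r_n$ and does not decrease the coefficients $(n-k)/(n-1)$. By backward induction it strictly decreases $r_1=1-\lambda(1-B_n)$. ∎

**Understanding the optimum.** By (11), every pair of nodes must be linked in at least one direction, so every topology with a missing link is strictly suboptimal. The optimum need not be unique. For odd $N$, node $i$ may probe uniformly among $i+1,\dots,i+(N-1)/2$ modulo $N$.

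For symmetric $W$ with unit row sums, our chain is the power-of-two-choices loss system. Tasks sample the pair $\{i,j\}$ at rate $2\lambda W_{ij}$ and take an idle member, breaking ties at random. Theorem 1 therefore says that uniform pair sampling is the unique best rule among those that sample every server equally often.

Symmetry alone does not explain the theorem, as the next example shows.

**Property 4 (Failure with two probes).** *Allow a task a second probe when its first fails. For six nodes with equal and sufficiently small loads, there is a fair rule that gives every node a lower blocking probability than probing two distinct other nodes uniformly.*

*Proof.* Split the nodes into two groups of three. Send the first probe to a uniform other member of the node's own group, and the second to a uniform member of the other group. This rule and the uniform rule are each invariant under a transitive permutation group. Both are therefore fair and treat all nodes alike.

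Write $\lambda\rho_j(S)$ for the rate at which an idle node $j$ becomes busy. Balance between levels gives $\pi_k=O(\lambda^k)$ as $\lambda\to0$. The balance equations then give $\pi(S)=\lambda^{|S|}(w(S)+O(\lambda))$, where

$$
w(\emptyset)=1,\qquad |S|\,w(S)=\sum_{j\in S}w(S-j)\rho_j(S-j).
$$

Under the uniform rule, $\rho_j$ equals $1$, $6/5$ and $3/2$ on levels $0$, $1$ and $2$. So every triple has $w=9/5$.

Under the grouped rule, $w=3/2$ for a pair within a group and $w=1$ for a pair across groups. A task visits two nodes of one group and one of the other. For such a triple,

$$
3w=\tfrac32\cdot\tfrac43+2\cdot1\cdot\tfrac32=5 .
$$

The blocking probability is thus $\frac53\lambda^3+O(\lambda^4)$ for the grouped rule and $\frac95\lambda^3+O(\lambda^4)$ for the uniform rule. ∎

### D. Stable Coalitions for Unequal Loads

We return to one probe and allow arbitrary loads. Let $\xi(\lambda)\in(0,1)$ be the root of

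$$
\xi=\lambda(1-\xi^2).
$$

It increases with $\lambda$. Write $\xi_i=\xi(\lambda_i)$ and

$$
\delta_i=\lambda_i(1-x_i^2)-x_i=(\xi_i-x_i)\big(1+\lambda_i(\xi_i+x_i)\big). \tag{13}
$$

We use a standard covariance identity. Let $P_t$ be the semigroup of the chain, let $\beta_l(S)$ be the rate at which node $l$ changes state, and put $\nabla_lF(S)=F(S\cup\{l\})-F(S\setminus\{l\})$. Differentiating $\mathbb E[P_tF\cdot P_tG]$ and using stationarity gives

$$
\operatorname{Cov}(F,G)=\int_0^\infty\sum_l\mathbb E\big[\beta_l\,\nabla_lP_tF\,\nabla_lP_tG\big]\,dt. \tag{14}
$$

Since the coupling preserves inclusion, $P_t$ preserves increasing functions. Hence the indicators $s_i=\mathbf 1\{i\in S\}$ satisfy Harris's inequality [13]:

$$
C_{ij}:=\operatorname{Cov}(s_i,s_j)=x_i(1-x_j)-m_{ij}\ge0. \tag{15}
$$

**Property 5 (Cost of mixing).** *In every fair scheme, some node has $T_i\le\xi_i$, and*

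$$
\frac12\sum_{i,j}a_{ij}(x_i-x_j)^2\le\sum_i\delta_i. \tag{16}
$$

*Proof.* Let $y_i=1-x_i$. By (15), $\sum_ja_{ij}\,y_i/y_j\le\lambda_ix_iy_i$. By fairness and (1), $\sum_ja_{ij}=x_i-\lambda_iy_i$. Subtracting gives

$$
\sum_ja_{ij}\Big(\frac{y_i}{y_j}-1\Big)\le\delta_i. \tag{17}
$$

At a node with the largest $y_i$, the left side is nonnegative. So $T_i=x_i\le\xi_i$ there, by (13).

Fairness also gives $\sum_{i,j}a_{ij}\ln(y_i/y_j)=0$. Subtract this from the sum of (17) over $i$. For $z=y_i/y_j$, Taylor's formula gives

$$
z-1-\ln z\ge\frac{(z-1)^2}{2\max(1,z)^2}\ge\frac{(x_i-x_j)^2}{2},
$$

and (16) follows. ∎

**Property 6 (Coalitions of similar nodes).** *Any $n\ge2$ nodes with loads in an interval $[\lambda,e^\eta\lambda]$ have a fair scheme in which every member gets*

$$
T_i\ge\xi_i-\eta-\frac2{n-1}.
$$

*Proof.* Put $\Lambda=e^\eta\lambda$.

*(i) A fair scheme.* On the box $0\le W_{ij}\le1/(n-1)$, $i\ne j$, the probabilities $m_{ij}$ are positive and continuous in $W$. By Brouwer's theorem, the map

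$$
W_{ij}\mapsto\frac1{n-1}\min\Big(1,\frac{\lambda_jm_{ji}}{\lambda_im_{ij}}\Big)
$$

has a fixed point. At that point,

$$
a_{ij}=\frac{\min(\lambda_im_{ij},\lambda_jm_{ji})}{n-1}=a_{ji}, \tag{18}
$$

so the scheme is fair.

*(ii) Its covariances.* Couple two copies that initially differ only at node $l$. Let $\omega_j(t)$ be the probability that they differ at $j$ at time $t$. A difference at $j$ disappears at a service event or a local arrival there. It can appear only when a task arrives at a node where the copies differ and is offered to $j$. Hence

$$
\omega_j'\le-(1+\lambda_j)\omega_j+\sum_i\lambda_iW_{ij}\omega_i .
$$

Summing over $j$ gives $\sum_j\omega_j(t)\le e^{-t}$. For $j\neq l$ we then have $\omega_j'\le-(1+\lambda)\omega_j+\Lambda e^{-t}/(n-1)$ and $\omega_j(0)=0$. Thus $\omega_j(t)\le e^{\eta-t}/(n-1)$.

These bounds hold for every initial state, and $\mathbb E\beta_l=2x_l\le2$. Applying (14) with $F=s_i$ and $G=|S|$ gives

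$$
\sum_{j\ne i}C_{ij}\le\int_0^\infty2(1+e^\eta)e^{-2t}\,dt=1+e^\eta. \tag{19}
$$

*(iii) Its throughputs.* Let $x_-$ and $x_+$ be the smallest and largest $x_i$. At a node attaining $x_+$, equations (1), (15) and (18) give $x_+\le\Lambda(1-x_+^2)$. So $x_+\le\xi(\Lambda)$.

Both $m_{ij}$ and $m_{ji}$ are at least $x_-(1-x_+)-C_{ij}$. Put $\zeta=(1+e^\eta)/(n-1)$. At a node attaining $x_-$, equations (1), (18) and (19) give

$$
x_-\ge\lambda(1-x_-)+\lambda x_-(1-x_+)-\lambda\zeta .
$$

That is, $x_-(1+\lambda x_+)\ge\lambda(1-\zeta)$. Since $1+\lambda x_+\le1+\Lambda\xi(\Lambda)=\Lambda/\xi(\Lambda)$, we obtain

$$
x_-\ge e^{-\eta}(1-\zeta)\,\xi(\Lambda)\ge\xi(\Lambda)-\eta-\frac2{n-1}.
$$

Finally, $T_i=x_i\ge x_-$ and $\xi(\Lambda)\ge\xi_i$. ∎

Together with Theorem 1, Properties 5 and 6 show that $\xi(\lambda)=\lim_{n}\lambda(1-B_n(\lambda))$. So $\xi_i$ is what node $i$ would get in a large optimal coalition of copies of itself.

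**Theorem 2 (Stable fair cooperation sorts nodes by load).** *Fix $0<\lambda_{lo}\le\lambda_{hi}$, and let all loads lie in $[\lambda_{lo},\lambda_{hi}]$.*

*(a) There is a constant $K$, depending only on $\lambda_{lo}$ and $\lambda_{hi}$, such that every $\varepsilon$-stable fair scheme satisfies*

$$
\frac1N\sum_i|T_i-\xi_i|\le K\big(\varepsilon+N^{-1/2}\big),\qquad
\frac1N\sum_{i,j}a_{ij}(\lambda_i-\lambda_j)^2\le K\big(\varepsilon+N^{-1/2}\big).
$$

*(b) Suppose the nodes can be partitioned into groups of size at least $n\ge2$, with load ratios at most $e^\eta$ within each group. Then an $\varepsilon$-stable fair scheme exists with $\varepsilon=\eta+2/(n-1)$. For evenly spaced loads this gives $\varepsilon=O(N^{-1/2})$.*

*Proof.* (a) Let $t_i=(\xi_i-x_i-\varepsilon)^+<1$, and fix $t\in(0,1)$. Suppose that $1+\lceil4/t\rceil$ nodes with $t_i>t$ have their log-loads in an interval of length $t/2$. Property 6 would give each of them at least $\xi_i-t>T_i+\varepsilon$, contradicting stability. So such an interval contains at most $5/t$ nodes with $t_i>t$.

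With $L=\ln(\lambda_{hi}/\lambda_{lo})$, at most $(2L+1)/t$ such intervals cover all log-loads. Put $K_0=5(2L+1)$. Then

$$
\sum_it_i=\int_0^1\#\{i:t_i>t\}\,dt\le\int_0^\infty\min\Big(N,\frac{K_0}{t^2}\Big)dt=2\sqrt{K_0N}.
$$

By (13),

$$
\sum_i\delta_i^+\le Z:=(1+2\lambda_{hi})\big(\varepsilon N+2\sqrt{K_0N}\big).
$$

Inequality (16) implies $\sum_i\delta_i\ge0$. Therefore

$$
\sum_i|\xi_i-x_i|\le\sum_i|\delta_i|\le2Z,\qquad \sum_{i,j}a_{ij}(x_i-x_j)^2\le2Z .
$$

The first of these is the first claim. For the second claim, use

$$
(\xi_i-\xi_j)^2\le3\big[(x_i-x_j)^2+|\xi_i-x_i|+|\xi_j-x_j|\big]
$$

and $R_i^{in}=R_i^{out}\le1$ to get $\sum_{i,j}a_{ij}(\xi_i-\xi_j)^2\le18Z$. The claim follows because $\lambda=\xi/(1-\xi^2)$ is Lipschitz on $[0,\xi(\lambda_{hi})]$.

(b) Use Property 6 in each group, so that $T_i\ge\xi_i-\varepsilon$ for all $i$. By Property 5, any fair scheme of any coalition gives some member at most $\xi_i\le T_i+\varepsilon$. For evenly spaced loads, take groups of order $\sqrt N$ consecutive nodes. ∎

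**Corollary 2 (Instability of uniform selection).** *Let the loads be evenly spaced from $\lambda_{lo}>0$ to $\lambda_{hi}>\lambda_{lo}$. There is $\varepsilon_0>0$ such that, for all large $N$, no fair scheme of the form $W_{ij}=p_j/(N-1)$ with $p_j\in[0,1]$ is $\varepsilon_0$-stable.*

*Proof.* Otherwise there is a sequence of such schemes that are $\varepsilon$-stable, with $N\to\infty$ and $\varepsilon\to0$.

We have $R_i^{out}=(1+\lambda_i)x_i-\lambda_i$. At $x_i=\xi_i$ this equals $\lambda_i\xi_i(1-\xi_i)$, which is at least some $r>0$ on the load range. The first bound of Theorem 2(a) therefore gives $\frac1N\sum_{i,j}a_{ij}\ge r-o(1)$.

Now fix $d>0$. Since $a_{ij}\le\lambda_{hi}/(N-1)$, pairs with $|\lambda_i-\lambda_j|\le d$ contribute at most $2d\lambda_{hi}/(\lambda_{hi}-\lambda_{lo})$ to this average. By the second bound of Theorem 2(a), all other pairs contribute $o(1)$. A small enough $d$ gives a contradiction. ∎

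## IV. Discussions & Conclusion

For one probe and equal loads, the selection and coalition question of [1] has an exact answer at every size and load: all nodes should cooperate, and uniform selection is optimal. For large networks with evenly spread loads, uniform selection is unstable. Nearly stable fair schemes exist there, and in each of them a typical node trades with nodes of nearly its own load and gets what it would get among copies of itself.

*Unequal Loads.* Theorem 2 is approximate. We have not determined the exact solution of $\mathcal S$ for unequal loads, whether a $0$-stable scheme always exists, or whether the rate $N^{-1/2}$ is sharp. Theorem 1 also leaves open pair-sampling rules that sample some servers more often than others, because step (ii) of Property 2 needs equal local arrival rates.

*Richer Nodes and More Probes.* Our proofs use one exponential server per node, and we make no claim for queues, several servers or other execution time distributions. With two successive probes, Property 4 shows that uniform selection can be beaten. The optimal rule in that setting remains open.
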